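# The Limits of Alternation in Two-Stage Stochastic Optimization under Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage stochastic program asks for a fixed design and a policy that reacts to a random environment. The two-step method optimizes each in turn with the other frozen. Buckingham, Couckuyt and Branke found it inferior to joint Bayesian optimization in experiments. We determine how far it can be improved by making evaluations free and every inner optimization exact and global.

Let the objective be a Matérn-$\nu$ sample path on a box, with $d_u\ge2$ environmental variables of bounded density. Suppose that the optimal design is interior and that its optimal policy is not bang-bang. Almost surely, from a fixed start, the method fails to converge to the optimum if $\nu<1$. If $1<\nu<2$, its regret after $k$ rounds is at least $k^{-2(\nu-1)/(2-\nu)-o(1)}$, with equality whenever the regret tends to zero. If $\nu>2$, convergence is geometric when it occurs.

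For $\nu<2$ and $d_u\ge\max(2,4-2\nu)$, we also find the best local exponent among all alternating schemes that keep their regret within a constant factor of the current design gap. Finally, for $\nu>1$ and environmental length scale $\ell\to0$, halving the expected design gap takes at least $\ell^{-d_u/2+o(1)}$ exact rounds.

## 1 Introduction

Many engineered systems are built once and then operated under changing conditions. Their design must be chosen in advance, while their controls can be adjusted after the conditions are observed. It is convenient to split this work. One team tunes the controller for the current design, a second improves the design for the current controller, and the cycle repeats.

Buckingham et al. (2024) use this *two-step method* as the benchmark for their joint knowledge gradient. They prove that the joint method is consistent on Gaussian process sample paths, and their experiments show a large advantage over one pass of the benchmark. They identify two inefficiencies of the benchmark: it discards data at each switch, and there is no clear time at which to switch. They also remark that repeating it need not find the global optimum.

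Both inefficiencies look repairable, and the last problem might be cured by a good starting point. We show that these repairs are not enough. Even with unlimited evaluations, and arbitrarily close to the global optimum, alternation has a speed limit set by the smoothness $\nu$ of the prior.

The reason is that an optimal policy exploits the fine structure of the objective at one particular design. For $\nu<2$, moving the design by $\delta$ with the policy frozen forfeits about $\delta^\nu$. This loss has the same sign in every environment, so it survives averaging. The value of a design with its policy re-optimized is smoother, because there the fine fluctuations cancel.

For $1<\nu<2$, at distance $r$ from the optimum, a move of size $\delta$ therefore gains about $r\delta$ and loses about $\delta^\nu$. Only moves of size at most about $r^{1/(\nu-1)}$ pay off. For $\nu<1$, no small move does.

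In this work we prove these statements uniformly over designs and policies, and derive matching bounds on the number of rounds. The lower bounds hold even for schemes that know the entire objective.

### 1.1 Problem statement

Let $\mathbb X\subset\mathbb R^{d_x}$, $\mathbb Y\subset\mathbb R^{d_y}$ and $\mathbb U\subset\mathbb R^{d_u}$ be compact boxes with nonempty interior, where $d_x,d_y,d_u\ge1$. The environment $\mathbf u\in\mathbb U$ has a bounded density, and $\mathbb E_{\mathbf u}$ averages over it alone. Given a continuous objective $f$, a design $x$ and a measurable policy $g:\mathbb U\to\mathbb Y$, write

$$\bar f(x,g)=\mathbb E_{\mathbf u}f(x,g(\mathbf u),\mathbf u),\qquad M(x,u)=\max_{y\in\mathbb Y}f(x,y,u),\qquad V(x)=\mathbb E_{\mathbf u}M(x,\mathbf u).$$

Let $V^*=\max_{\mathbb X}V$. The regret is the sum of a *design gap* and a *policy loss*:

$$R(x,g)=V^*-\bar f(x,g)=\Delta(x)+L(x,g),$$

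$$\Delta(x)=V^*-V(x),\qquad L(x,g)=V(x)-\bar f(x,g).$$

Call $x$ *flexible* if, with positive probability over $\mathbf u$, no vertex of $\mathbb Y$ attains $M(x,\mathbf u)$. Equivalently, no bang-bang policy is optimal for $x$.

### 1.2 Related work

Classical examples show that coordinate methods can cycle (Powell, 1973), and convergence for nonsmooth objectives needs additional structure (Tseng, 2001). For convex problems whose coupling term has a Lipschitz gradient, alternating minimization has sublinear guarantees (Beck, 2015), and linear ones under growth conditions (Both, 2019). Kamri et al. (2025) study its worst case on smooth convex functions. These results do not cover our landscapes, which are non-convex and, for $\nu<2$, have no Lipschitz gradient. Our lower bounds also concern typical objectives rather than constructed ones.

In control co-design, sequential and iterated strategies are known not to guarantee system optimality (Fathy et al., 2001). Nested methods instead re-solve the second stage for each trial design. Xie et al. (2021) do so with surrogates, and Lou et al. (2025) with barrier smoothing.

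Our proofs borrow ideas from several areas. The instability of a Gaussian maximizer under perturbation is known as chaos (Chatterjee, 2008). Martingale proofs that averaging improves regularity appear in Catellier and Gubinelli (2016). Curvature bounds for Gaussian-perturbed maxima are used by Abernethy et al. (2014).

The closest work is Buckingham et al. (2024), from which we take the model and the method. We know of no earlier convergence rates for the two-step method under a Gaussian process prior.

## 2 Background

### 2.1 Matérn processes

Throughout, $f$ is a Gaussian process with constant mean and a Matérn covariance of smoothness $\nu>0$, with one length scale per coordinate. After centering and rescaling the coordinates,

$$\operatorname{Cov}(f(z),f(z'))=\int_0^\infty e^{-s|z-z'|^2}m(ds),\qquad m(ds)=c_0s^{-\nu-1}e^{-\nu/(2s)}ds. \tag{1}$$

The maximizer $x^*$ of $V$ is almost surely unique (Lemma A.5). Our local results hold on the event

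$$\mathcal E=\{x^*\text{ is interior to }\mathbb X\text{ and flexible}\}.$$

This event has positive probability. Indeed, $f$ has full support in the continuous functions, and $\mathcal E$ holds when $f$ is uniformly close to $-|x-x_c|^2-|y-y_c|^2$, where $x_c,y_c$ are the centers of the boxes. For $\nu<1$, every design is almost surely flexible (Lemma A.3).

### 2.2 The two-step method

The *exact two-step method* starts from $x_0$ and iterates

$$g_k(u)\in\operatorname*{arg\,max}_{y\in\mathbb Y}f(x_k,y,u),\qquad x_{k+1}\in\operatorname*{arg\,max}_{x\in\mathbb X}\bar f(x,g_k). \tag{2}$$

Ties are broken lexicographically. This is the procedure of Buckingham et al. (2024, Section 3.4), repeated indefinitely with both phases solved exactly. Its regret $r_k=R(x_k,g_k)=\Delta(x_k)$ is non-increasing.

## 3 Limits of alternation for two-stage problems

All proofs are in Appendix A. Neighborhoods and $o(1)$ terms in almost sure statements may depend on the sample path.

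### 3.1 The cost of sharing a policy

The basic obstruction does not refer to any algorithm.

**Theorem 3.1.** *Let $0<\nu<2$. Almost surely, every flexible design has a neighborhood and a constant $c>0$ such that, for all distinct $x,x'$ in that neighborhood and all policies $g$,*

$$L(x,g)+L(x',g)\ \ge\ c\,|x-x'|^\nu\left(\log\frac1{|x-x'|}\right)^{-\nu/(2-\nu)}.$$

*If $d_u\ge2$, the minimum of the left side over $g$ is $|x-x'|^{\nu+o(1)}$ as $|x-x'|\to0$.*

A policy that serves both designs must optimize the average of two sections of $f$. Averaging damps their fluctuations below the scale $|x-x'|$, which lowers the maximum. Concentration over the environment makes this hold for all pairs of designs at once.

### 3.2 Convergence of the exact method

**Theorem 3.2.** *Let $d_u\ge2$ and let $x_0$ be deterministic. Almost surely on $\mathcal E$, iteration (2) behaves as follows.*

1. *If $\nu<1$, then $\inf_k r_k>0$. Moreover, every design in a neighborhood of $x^*$ is a fixed point.*
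2. *If $1\le\nu<2$, then*
$$r_k\ge k^{-2(\nu-1)/(2-\nu)-o(1)}.$$
*If in addition $\nu>1$ and $r_k\to0$, then $r_k=k^{-2(\nu-1)/(2-\nu)+o(1)}$.*
3. *If $\nu>2$ and $r_k\to0$, then $r_k\le e^{-ck}$ for some $c>0$ and all large $k$.*

*For $\nu\in(1,2)\cup(2,\infty)$, there is a neighborhood of $x^*$ from every point of which $r_k\to0$.*

### 3.3 Other alternating schemes

One might try inexact inner solves, over-relaxation, or policies chosen to anticipate the next design. The following definition allows any of these, provided that the intermediate solutions remain comparable in quality to the current design.

**Definition 3.3.** Let $B\ge1$. A move from $x$ to $x'$ is a *$B$-round* if some policy $g$ satisfies

$$R(x,g)\le B\Delta(x)\qquad\text{and}\qquad R(x',g)\le B\Delta(x).$$

Let $T_B(x)$ be the least number of $B$-rounds that lead from $x$ to a design with gap at most $\Delta(x)/2$.

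A $1$-round optimizes the policy and then makes any design change that does not lower $\bar f$. Solving each phase of (2) to within $c\Delta(x_k)$ gives a $(1+2c)$-round. The minimum defining $T_B$ is taken with full knowledge of $f$.

**Theorem 3.4.** *Let $0<\nu<2$ and $d_u\ge2$, and put $\gamma=\min(2,\nu+d_u/2)$. Almost surely on $\mathcal E$, the following hold as $x\to x^*$ with $x\ne x^*$.*

1. *If $\nu<1$, then $T_1(x)=\infty$. If $\nu=1$, then $T_1(x)$ exceeds every fixed power of $1/\Delta(x)$. If $1<\nu<2$, then*
$$T_1(x)=\Delta(x)^{-\frac{2-\nu}{2(\nu-1)}+o(1)}.$$
2. *For every $B>1$, we have $T_B(x)\ge\Delta(x)^{-(1/\nu-1/\gamma)+o(1)}$. If $d_u\ge4-2\nu$, this is sharp:*
$$T_B(x)=\Delta(x)^{-\frac{2-\nu}{2\nu}+o(1)}.$$

Thus, for $d_u\ge\max(2,4-2\nu)$, allowing a little deterioration improves the exponent. Allowing any larger constant factor improves it no further.

### 3.4 Short environmental length scales

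The geometric convergence for smooth priors is not uniform in the hyperparameters. The next result needs neither $\mathcal E$ nor $d_u\ge2$.

**Theorem 3.5.** *Let $\nu>1$. Let every environmental coordinate have length scale $\ell$, keep the rest of the model fixed, and put $N=\ell^{-d_u}$. For small $\ell$, every measurable sequence of $1$-rounds from a deterministic $x_0$ satisfies*

$$\mathbb E\Delta(x_k)\ge\left(1-\frac{Ck(\log N)^{d_u+2}}{\sqrt N}\right)\mathbb E\Delta(x_0),$$

*where $C$ does not depend on $\ell$, $k$ or the sequence.*

## 4 Examples

The three usual Matérn kernels fall into three different regimes. The table assumes $d_u\ge2$ and the event $\mathcal E$, and omits $o(1)$ terms in exponents.

| Kernel | Regret of the exact method | Best halving time for $B>1$ |
|---|---|---|
| Matérn-1/2 | bounded away from zero | $\Delta^{-3/2}$, if $d_u\ge3$ |
| Matérn-3/2 | $k^{-2}$, if it tends to zero | $\Delta^{-1/6}$ |
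| Matérn-5/2 | at most geometric, if it tends to zero | bounded |

The first row gives a strict separation. The joint knowledge gradient converges almost surely from noisy evaluations (Buckingham et al., 2024, Theorem 3.2). The two-step method, given the whole function, almost surely fails whenever $x^*$ is interior.

The last row is the kernel used in their experiments. Theorem 3.5 applies to it, so halving the expected design gap still takes at least $\ell^{-d_u/2+o(1)}$ exact rounds as $\ell\to0$.

## 5 Discussion

The barrier comes from judging a new design under the old policy. For $1<\nu<2$ and $d_u\ge2$, Lemma A.5 shows that, on $\mathcal E$, the update $x_{k+1}=x_k+t\nabla_x\bar f(x_k,g_k)$ converges geometrically near $x^*$ for small fixed $t$. By Theorem 3.4, its moves are not all $B$-rounds for any fixed $B$. Fast progress requires designs that look much worse until the controller has been retuned.

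Our bounds count rounds rather than evaluations. They do not apply to the joint or alternating knowledge gradient, since both re-optimize design and policy together when they recommend a solution. Theorems 3.2 and 3.4 leave open $d_u=1$, $\nu=2$, and optima that lie on the boundary or are bang-bang. For the exact method at $\nu=1$, we prove only a lower bound.

## Appendix A: Theoretical Results

We first prove a concentration inequality for averages over the environment. We use it to bound the policy loss from below and to control the slope of $V$. Comparing the two gives the round counts.

### A.1 Notation and tools

We regard $f$ as defined on the whole Euclidean space. Except in Section A.7, $\|\cdot\|$ is the supremum norm over a fixed box containing a large neighborhood of the domain. Constants $c,C>0$ may change between lines. They may depend on the sample path in almost sure statements, but not in probability bounds. Put $\kappa=\min(\nu,1)$, and let $\mathcal S$ be the support of $\mathbf u$.

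We use four standard tools.

**(T1) Sudakov–Fernique** (Adler and Taylor, 2007, Theorem 2.2.3). Let $A,A'$ be continuous centered Gaussian fields on a compact set. If the increment variances of $A$ are at most those of $A'$, then $\mathbb E\max(p+A)\le\mathbb E\max(p+A')$ for every deterministic continuous $p$.

**(T2) Gaussian concentration.** Let $Z$ be a functional of a continuous Gaussian field with pointwise variance at most $\sigma^2$. If $Z$ is $b$-Lipschitz in the supremum norm, then $\log\mathbb Ee^{t(Z-\mathbb EZ)}\le b^2\sigma^2t^2/2$.

**(T3) Shifts.** Let $h_1,\dots,h_n$ be smooth, and let $E$ be an event determined by $f$ on a compact set. If $\{t:f+\sum_i t_ih_i\in E\}$ is Lebesgue-null for almost every $f$, then $\mathbb P(E)=0$. This follows from the Fubini and Cameron–Martin theorems, since the Matérn reproducing kernel space is a Sobolev space.

**(T4) Gaussian Hölder inequality** (Chen et al., 2015, Theorem 1). Let $X_1,\dots,X_n$ be centered, jointly Gaussian vectors with block covariance $(T_{ij})$. If $(T_{ij})\preceq\operatorname{diag}(q_iT_{ii})$, then, for nonnegative measurable $H_i$,

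$$\mathbb E\prod_iH_i(X_i)\le\prod_i\big(\mathbb EH_i(X_i)^{q_i}\big)^{1/q_i}.$$

**Layers.** Split (1) over $s\in(0,1]$ and $s\in(4^{j-1},4^j]$, $j\ge1$. This gives independent smooth stationary fields with $f=\sum_{j\ge0}\phi_j$. Write

$$\rho_j=2^{-j},\qquad f_j=\phi_0+\dots+\phi_j,\qquad F_j=f-f_j,\qquad\mathcal F_j=\sigma(\phi_0,\dots,\phi_j).$$

For multi-indices $|\alpha|\le3$ we have $\operatorname{Var}\partial^\alpha\phi_j\le C\rho_j^{2\nu-2|\alpha|}$. The Dudley and Borell–TIS inequalities therefore give, for $|\alpha|\le2$,

$$\mathbb P\Big(\|\partial^\alpha\phi_j\|>\rho_j^{\nu-|\alpha|}\big(C\sqrt{j+1}+t\big)\Big)\le2e^{-ct^2}. \tag{3}$$

It follows that $f\in C^a$ for every $a<\min(\nu,2)$, and that $f\in C^2$ if $\nu>2$. These norms have finite moments of all orders. Also $\|F_j\|\to0$ almost surely, $\mathbb E\|F_j\|\le C\sqrt{j+1}\,\rho_j^\nu$, and $\operatorname{Var}F_j\le C\rho_j^{2\nu}$.

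At distance $r$, the increment variance of $F_j$ is $v_j(r)=2\int_{4^j}^\infty(1-e^{-sr^2})m(ds)$. Hence

$$v_j(r)\ge c\rho_j^{2\nu}\min(1,r/\rho_j)^2,\qquad\text{and}\qquad v_j(r)\ge cr^{2\nu}\quad\text{if }r\le\rho_j. \tag{4}$$

For $p\in C(\mathbb Y)$, define the convex, $1$-Lipschitz functional

$$\Phi_j(p)=\mathbb E\max_{y\in\mathbb Y}\big(p(y)+F_j(0,y,0)\big).$$

By stationarity, $\mathbb E[M(x,u)\mid\mathcal F_j]=\Phi_j(f_j(x,\cdot,u))$.

**Working at one scale.** Let $J$ be large and $\delta=2^{-J}$. For $j\le J$, let $G_j$ be the event that $\|\partial^\alpha\phi_i\|\le J\rho_i^{\nu-|\alpha|}$ for all $i\le j$ and $|\alpha|\le2$. By (3), $\mathbb P(G_J^c)\le e^{-cJ^2}$. If $\nu<2$, then on $G_j$,

$$\|f_j\|\le CJ,\qquad\|\nabla f_j\|\le CJ^2\rho_j^{\kappa-1},\qquad\|\nabla^2f_j\|\le CJ\rho_j^{\nu-2}. \tag{5}$$

We will use the following *net argument*. A $\delta^{6/\kappa}$-net of designs has $2^{O(J)}$ points. Suppose that an estimate fails with probability at most $e^{-cJ^2}$ for each pair of net points. By Borel–Cantelli, almost surely it holds for all such pairs and all large $J$. Since $f\in C^{\kappa/2}$, rounding a design to the net changes $f$ by only $O(\delta^3)$.

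### A.2 Averaging over the environment

The next lemma says that an average over $u$ concentrates like a mean of $1/w$ independent terms.

**Lemma A.1.** *Let $\phi$ be a centered Gaussian field with covariance (1), with the integral restricted to an interval in $[s_0,\infty)$. Let $\lambda$ be a nonzero measure on $\mathbb U$ of mass at most one, and let*

$$w\ge\sup_u\int e^{-s_0|u-u'|^2}\lambda(du').$$

*Let $Z(u)=\Xi(u,\phi(\cdot,\cdot,u))$, where $\Xi$ is continuous and uniformly Lipschitz in its second argument. Put $Z^\circ=Z-\mathbb EZ$. Then, for all real $t$,*

$$\log\mathbb E\exp\Big(t\int Z^\circ d\lambda\Big)\le\frac1w\int\log\mathbb Ee^{twZ^\circ(u)}\,\lambda(du). \tag{6}$$

*Consequently, for $t>0$:*

*(a) If $\log\mathbb Ee^{\xi Z^\circ(u)}\le v\xi^2/2$ for all $\xi$ and $u$, then $\mathbb P\big(|\int Z^\circ d\lambda|>t\sqrt{wv}\big)\le2e^{-t^2/2}$.*

*(b) If $|Z^\circ|\le b$ and $\int\operatorname{Var}Z\,d\lambda\le v$, then $\mathbb P\big(|\int Z^\circ d\lambda|>2t\sqrt{wv}+2t^2wb\big)\le2e^{-t^2}$.*

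*Proof.* Suppose first that $\lambda$ has finitely many atoms $u_i$, of masses $\lambda_i$. For $s\ge s_0$ and real $\xi_i$, the inequality $2\xi_i\xi_j\le\xi_i^2\lambda_j/\lambda_i+\xi_j^2\lambda_i/\lambda_j$ gives

$$\sum_{i,j}\xi_i\xi_je^{-s|u_i-u_j|^2}\le\sum_i\frac w{\lambda_i}\xi_i^2.$$

Tensor this matrix inequality with the positive semidefinite kernel $e^{-s|(x,y)-(x',y')|^2}$, and integrate over $s$. The sections $\phi(\cdot,\cdot,u_i)$, restricted to any finite set, then satisfy (T4) with $q_i=w/\lambda_i$.

Apply (T4) to $H_i=\exp(t\lambda_i\mathbb E[Z^\circ(u_i)\mid X_i])$, where $X_i$ is the restricted $i$th section. Let the finite set increase to a dense set. Martingale convergence and Fatou's lemma on the left, and Jensen's inequality on the right, give (6).

For general $\lambda$, take atomic measures of the same mass converging weakly to $\lambda$. They admit constants $w_n\to w$. By Fernique's theorem, $\log\mathbb Ee^{\xi Z^\circ(u)}$ is continuous in $(\xi,u)$. So (6) passes to the limit by Fatou's lemma.

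Parts (a) and (b) are Chernoff bounds. For (b), the inequality $e^z\le1+z+z^2$ on $[-1,1]$ bounds the right side of (6) by $t^2wv$ when $|t|\le1/(wb)$. ∎

If $\lambda$ is the law of $\mathbf u$ or a restriction of it, we may take $w=Cs_0^{-d_u/2}$. Suppose that $Z(u)$ is a $4$-Lipschitz functional of $f(\cdot,\cdot,u)$. Applying (T2) and part (a) to $F_J$, conditionally on $\mathcal F_J$, gives

$$\mathbb P\left(\Big|\int\big(Z-\mathbb E[Z\mid\mathcal F_J]\big)d\lambda\Big|>CJ\delta^{\nu+d_u/2}\right)\le2e^{-J^2/2}. \tag{7}$$

### A.3 No policy serves two designs

Define

$$\Lambda(x,x',u)=M(x,u)+M(x',u)-\max_{y\in\mathbb Y}\big(f(x,y,u)+f(x',y,u)\big)\ge0.$$

This vanishes exactly when the two sections share a maximizer. For every policy $g$,

$$L(x,g)+L(x',g)\ge\mathbb E_{\mathbf u}\Lambda(x,x',\mathbf u). \tag{8}$$

**Proposition A.2.** *Let $0<\nu<2$ and $\tau>0$, and let $Q$ be a closed cube with $\mathbb P(\mathbf u\in Q)>0$. Almost surely, the following holds for all large $J$. Suppose that $|x-x'|\ge2\delta$ and that $S(y,u)=\frac12(f(x,y,u)+f(x',y,u))$ satisfies*

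$$\max_{y\in\mathbb Y}S(y,u)\ge\tau+\max_{v\text{ a vertex of }\mathbb Y}S(v,u)\qquad\text{for all }u\in Q\cap\mathcal S. \tag{9}$$

*Then $\mathbb E_{\mathbf u}[1_Q\Lambda(x,x',\mathbf u)]\ge c\delta^\nu J^{-\nu/(2-\nu)}$.*

*Proof.* By (7) and the net argument, it suffices to prove this lower bound for $\mathbb E[\Lambda(x,x',u)\mid\mathcal F_J]$ at each $u\in Q\cap\mathcal S$. We may assume that $G_J$ holds, and that $x,x'$ are net points with $|x-x'|\ge\delta$ satisfying (9) with $\tau/2$.

Put $p=f_J(x,\cdot,u)$, $p'=f_J(x',\cdot,u)$ and $\bar p=(p+p')/2$. The field $A=\frac12(F_J(x,\cdot,u)+F_J(x',\cdot,u))$ has covariance

$$\int_{4^J}^\infty e^{-s|y-y'|^2}\,\frac{1+e^{-s|x-x'|^2}}2\,m(ds).$$

Its increment variances are at most $\theta^2$ times those of $F_J$, where $\theta^2=(1+e^{-1})/2<1$. By (T1) and convexity of the maximum,

$$\mathbb E[\max(\bar p+A)\mid\mathcal F_J]\le\theta\,\Phi_J(\bar p)+(1-\theta)\max\bar p.$$

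Since $\Phi_J(p)+\Phi_J(p')\ge2\Phi_J(\bar p)$, we obtain

$$\mathbb E[\Lambda\mid\mathcal F_J]\ge2(1-\theta)\big(\Phi_J(\bar p)-\max\bar p\big). \tag{10}$$

Let $y^\circ$ maximize $\bar p$. Once $\|F_J\|\le\tau/8$, the value $S(y^\circ,u)$ exceeds all vertex values by at least $\tau/4$. By uniform continuity of $f$, the point $y^\circ$ is bounded away from the vertices, uniformly in $J,x,x',u$. Thus some coordinate of $y^\circ$, with unit vector $e$, is bounded away from both ends of its interval. In particular, $\partial_e\bar p(y^\circ)=0$.

Take $\eta=c_1\delta J^{-1/(2-\nu)}$. For large $J$ we have $y^\circ+\eta e\in\mathbb Y$, and (5) gives

$$\bar p(y^\circ+\eta e)\ge\max\bar p-CJ\delta^{\nu-2}\eta^2=\max\bar p-Cc_1^{2-\nu}\eta^\nu.$$

By (4), the expected maximum of $F_J$ at two points a distance $\eta$ apart is at least $c\eta^\nu$. Restricting the maximum in $\Phi_J$ to $y^\circ$ and $y^\circ+\eta e$ therefore gives

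$$\Phi_J(\bar p)-\max\bar p\ge(c-Cc_1^{2-\nu})\eta^\nu.$$

Choose $c_1$ small and apply (10). ∎

*Proof of the lower bound in Theorem 3.1.* Proposition A.2 holds simultaneously for all rational $Q$ and $\tau$. If $x^\circ$ is flexible, then for some $u^\circ\in\mathcal S$ no vertex attains $M(x^\circ,u^\circ)$. By continuity, (9) holds for a rational cube around $u^\circ$, a rational $\tau$, and all $x,x'$ near $x^\circ$. Choose $J$ with $2\delta\le|x-x'|<4\delta$ and apply (8). ∎

**Lemma A.3.** *If $\nu<1$, then almost surely every design is flexible.*

*Proof.* Let $Z(u)=M(x,u)-\max_vf(x,v,u)\ge0$, where $v$ ranges over the vertices. Choose an inward unit vector $e_v$ at each vertex, and put $\eta=\delta J^{-3/(1-\nu)}$. Then

$$Z(u)\ge\min_v\big(f(x,v+\eta e_v,u)-f(x,v,u)\big).$$

On $G_J$, the contribution of $f_J$ to these increments is $O(\eta^\nu/J)$, by (5). The contributions of $F_J$ have variances at least $c\eta^{2\nu}$ and pairwise covariances $O(e^{-c/\delta^2})$. With probability bounded below, they therefore all exceed $c\eta^\nu$.

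Hence $\mathbb E[Z\mid\mathcal F_J]\ge c\eta^\nu$ on $G_J$. By (7) and the net argument, $\mathbb E_{\mathbf u}Z>0$ for every $x$. ∎

### A.4 The first-stage objective near its maximum

Write $D_h^2V(x)=V(x+h)-2V(x)+V(x-h)$ and $D_h^3V(x)=D_h^2V(x+h)-D_h^2V(x)$. For $d_u\ge2$, note that $\gamma=\min(2,\kappa+d_u/2)>1$.

**Proposition A.4.** *Let $0<\nu<2$ and $d_u\ge2$. For $x$ in a fixed neighborhood of $\mathbb X$, $|h|\le\delta$ and large $J$,*

$$\mathbb P\big(|D_h^2V(x)|>J^{11}\delta^\gamma\big)\le e^{-cJ^2}. \tag{11}$$

*Almost surely, $V\in C^a$ for every $a\in(1,\gamma)$. Near an interior maximizer,*

$$|\nabla V(x)|\le C\Delta(x)^{1-1/a}. \tag{12}$$

*Proof.* Let $Z(u)=D_h^2M(x,u)$, with the difference taken in $x$. Put $Z_j(u)=\mathbb E[Z(u)\mid\mathcal F_j]$ and $\bar Z_j=\mathbb E_{\mathbf u}Z_j$.

*Step 1: pointwise bounds.* We claim that on $G_j$,

$$-A_j\le Z_j(u)\le A_j',\qquad A_j=J^6\delta^2\rho_j^{\nu-2},\qquad A_j'=J^6\delta^2\rho_j^{2\kappa-2-\nu}. \tag{13}$$

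Note that $A_j\le A_j'$. Put $p=f_j(x,\cdot,u)$ and $p'=h\cdot\nabla_xf_j(x,\cdot,u)$. By Taylor's theorem and (5),

$$Z_j(u)=\big[\Phi_j(p+p')+\Phi_j(p-p')-2\Phi_j(p)\big]+O(J\delta^2\rho_j^{\nu-2}).$$

The bracket is nonnegative by convexity, which gives the lower bound.

For the upper bound, (5) gives

$$|p'(y)-p'(y')|\le CJ^2\delta\rho_j^{\kappa-1}\min(1,|y-y'|/\rho_j).$$

By (4), it follows that $\frac\pi2|p'(y)-p'(y')|^2\le\vartheta\,v_j(|y-y'|)$, where $\vartheta=CJ^4\delta^2\rho_j^{2\kappa-2-2\nu}$.

Let $\zeta$ be an independent standard normal variable, and hold $p,p'$ fixed. Jensen's inequality given the sign of $\zeta$, followed by (T1), yields

$$\begin{aligned}\tfrac12\big[\Phi_j(p+p')+\Phi_j(p-p')\big]&\le\mathbb E\,\Phi_j\big(p+\sqrt{\pi/2}\,\zeta p'\big)\\&\le\mathbb E\max\big(p+\sqrt{1+\vartheta}\,F_j\big)\le\Phi_j(p)+\tfrac\vartheta2\,\mathbb E\|F_j\|.\end{aligned}$$

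The bracket is therefore at most $CJ^5\delta^2\rho_j^{2\kappa-2-\nu}$. This proves (13).

*Step 2: adding one layer.* Let $1\le j\le J$. Condition on $\mathcal F_{j-1}$ and suppose that $G_{j-1}$ holds. Let $\tilde Z$ be $Z_j$ clipped to $[-A_j,A_j']$. It equals $Z_j$ on $G_j$. Since $|Z_j|\le4\|f_j\|$, Cauchy–Schwarz and (3) give $\mathbb E|\tilde Z(u)-Z_j(u)|\le e^{-cJ^2}$.

As $0\le\tilde Z+A_j\le2A_j'$,

$$\operatorname{Var}\tilde Z(u)\le2A_j'\,\mathbb E\big(\tilde Z(u)+A_j\big)\le2A_j'\big(Z_{j-1}(u)+2A_j\big).$$

Apply Lemma A.1(b) to the layer $\phi_j$, with

$$t=J,\qquad w=C\rho_j^{d_u},\qquad b=2A_j',\qquad v=2A_j'\big(|\bar Z_{j-1}|+2A_j\big).$$

Because $d_u\ge2$, $2\kappa\ge\nu$ and $\delta\le\rho_j\le1$,

$$wA_j'\le CJ^6\delta^2,\qquad wA_j'A_j=CJ^{12}\delta^4\rho_j^{d_u+2\kappa-4}\le CJ^{12}\delta^{2\gamma}.$$

So, outside an event of conditional probability $e^{-cJ^2}$,

$$|\bar Z_j-\bar Z_{j-1}|\le CJ^4\delta\,|\bar Z_{j-1}|^{1/2}+CJ^8\delta^\gamma.$$

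*Step 3: summation.* By (13), $|\bar Z_0|\le J^6\delta^2$ on $G_0$. Outside an event of probability $e^{-cJ^2}$, the quantity $W=\max_{j\le J}|\bar Z_j|$ therefore satisfies

$$W\le CJ^5\delta\sqrt W+CJ^9\delta^\gamma.$$

Hence $W\le CJ^{10}\delta^\gamma$. Estimate (7) controls $D_h^2V(x)-\bar Z_J$, and (11) follows.

The net argument now gives $|D_h^2V(x)|\le C|h|^a$, uniformly in $x$ and $h$. By the characterization of Hölder spaces through differences (Triebel, 1983), $V\in C^a$.

Finally, a step of length $t$ along the gradient gives $\Delta(x)\ge t|\nabla V(x)|-Ct^a$. The choice $t=c|\nabla V(x)|^{1/(a-1)}$ is feasible near an interior maximizer, and yields (12). ∎

*Proof of the upper bound in Theorem 3.1.* Let $g$ be optimal for $x$, and take $a<\nu$ close to $\nu$. The function $L(\cdot,g)=V-\bar f(\cdot,g)$ is nonnegative on a neighborhood of $\mathbb X$ and vanishes at $x$. Its $C^a$ norm is bounded uniformly in $g$. Hence $L(x',g)\le C|x-x'|^a$. ∎

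**Lemma A.5.** *Almost surely, the following hold.*

*(a) The maximizer $x^*$ is unique, and $\Delta(x)\ge c|x-x^*|^2$ on $\mathbb X$.*

*(b) Suppose that $\nu>2$, or that $1<\nu<2$ and $d_u\ge2$. If $x^*$ is interior, there is a negative definite matrix $H$ such that*

$$\nabla_x\bar f(x,g)=H(x-x^*)+o(|x-x^*|),$$

*uniformly over policies $g$ optimal for $x$. Near $x^*$, we have $\Delta(x)\le C|x-x^*|^2$ and $|\nabla_x\bar f(x,g)|\ge c\Delta(x)^{1/2}$.*

*Proof.* Adding $\beta\cdot x$ to $f$ adds $\beta\cdot x$ to $V$. By (T3), it suffices to prove each assertion for almost every such tilt.

**(a)** The function $\Psi(\beta)=\max_{\mathbb X}(V(x)+\beta\cdot x)$ is convex and Lipschitz. By Alexandrov's theorem and (T3), it almost surely has a second-order expansion at $0$. The maximizer is then unique, and

$$\Psi(\beta)\le V^*+\beta\cdot x^*+C|\beta|^2\qquad\text{for all }\beta.$$

Take $\beta=(x-x^*)/(2C)$ in $V(x)\le\Psi(\beta)-\beta\cdot x$.

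**(b), for $1<\nu<2$.** We first show that $V\in W^{2,q}_{\rm loc}$ for some $q>d_x$.

The joint law of two sections $f(x,\cdot,u)$ and $f(x',\cdot,u')$ depends only on $r=|(x,u)-(x',u')|$. It does not depend on $d_x+d_u$. The covariance of $M$ is therefore a continuous radial function that is positive definite in every dimension. By Schoenberg (1938), it equals $\int e^{-sr^2}\tilde m(ds)$ for a finite measure $\tilde m$ on $[0,\infty)$.

Fix $a\in(1,\nu)$, and put $b=(a-1)/2$ and $Z=D_h^2M(x,u)$. Using the same maximizing $y$ at all three designs gives $Z\ge-C\|f\|_{C^a}|h|^a$. Since $\mathbb EZ=0$, it follows that $\mathbb E|Z|\le C|h|^a$. Also $|Z|\le2\|\nabla f\||h|$, so

$$\int\big(6-8e^{-s|h|^2}+2e^{-4s|h|^2}\big)\tilde m(ds)=\mathbb EZ^2\le\big(\mathbb E|Z|\;\mathbb E|Z|^3\big)^{1/2}\le C|h|^{2+b}.$$

The integrand is nonnegative, and exceeds $3$ when $s|h|^2\ge1$. Thus $\tilde m([s,\infty))\le Cs^{-1-b/2}$ for $s\ge1$.

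The covariance of $V$ is the corresponding Gaussian mixture in $x$, with the extra weight $\mathbb Ee^{-s|\mathbf u-\mathbf u'|^2}\le C/(1+s)$. Here $\mathbf u'$ is an independent copy of $\mathbf u$. Summing over dyadic ranges of $s$ gives

$$\mathbb E(D_h^3V)^2\le C\int\frac{\min(1,s|h|^2)^3}{1+s}\,\tilde m(ds)\le C|h|^{4+b}.$$

By (11) and the bound $|V|\le\|f\|$, every moment norm of $D_h^3V(x)$ is $O(|h|^2\log^{11}(1/|h|))$. For $q>\max(d_x,2)$, Cauchy–Schwarz now gives

$$\mathbb E|D_h^3V|^q\le\big(\mathbb E|D_h^3V|^2\;\mathbb E|D_h^3V|^{2q-2}\big)^{1/2}\le C|h|^{2q+b/4}.$$

Consequently, the integral $\iint|D_h^3V(x)|^q|h|^{-2q-b/8-d_x}\,dx\,dh$ over small $h$ is almost surely finite. So $V$ lies locally in the Besov space $B_{q,q}^{2+b/(8q)}\subset W^{2,q}$ (Triebel, 1983).

A continuous $W^{1,q}$ map between $d_x$-dimensional spaces, with $q>d_x$, is differentiable almost everywhere. It also sends null sets to null sets and satisfies the area formula (Marcus and Mizel, 1973). The points where $\nabla V$ has no derivative, or a singular one, therefore have a null image.

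An interior maximizer of $V+\beta\cdot x$ satisfies $\nabla V=-\beta$. For almost every $\beta$, it is thus a point where $\nabla V$ has an invertible derivative $H$. This Hessian is negative definite because the point is a maximum. Finally, $\bar f(\cdot,g)$ touches $V$ from below at $x$, so $\nabla_x\bar f(x,g)=\nabla V(x)$. All the assertions follow.

**(b), for $\nu>2$.** Now $V+K|x|^2/2$ is convex for some $K$, and has $\nabla_x\bar f(x,g)+Kx$ as a subgradient at $x$. The subdifferential of a finite convex function has a first-order expansion at almost every point (Rockafellar and Wets, 1998, Theorem 13.51).

We follow the argument behind Jensen's lemma (Crandall et al., 1992, Lemma A.3). Suppose that interior points $x_i$ maximize $V+\beta_i\cdot x$, for $i=1,2$. Semiconvexity implies that $V$ is differentiable there, with $\nabla V(x_i)=-\beta_i$. For $x\in\mathbb X$,

$$(\beta_2-\beta_1)\cdot(x-x_2)\le\big[V(x_1)+\beta_1\cdot x_1\big]-\big[V(x)+\beta_1\cdot x\big]\le\tfrac K2|x-x_1|^2.$$

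Take $x$ at distance $|x_1-x_2|$ from $x_2$, in the direction of $\beta_2-\beta_1$. For nearby $x_1,x_2$, this gives $|\beta_1-\beta_2|\le2K|x_1-x_2|$.

The map from an interior maximizer to its tilt is therefore locally Lipschitz. The maximizers with no expansion, or with a singular one, again account for a null set of tilts. The bound $\Delta(x)\le K|x-x^*|^2/2$ follows from semiconvexity. ∎

### A.5 The optimum is never hit exactly

Since the design step is global, we must rule out a long jump that lands on $x^*$.

**Lemma A.6.** *Let $0<\nu<2$ and $d_u\ge2$, and let $x_0$ be deterministic. Almost surely on $\mathcal E$, iteration (2) has $x_k\ne x^*$ for all $k$.*

*Proof.* Write $\Gamma(x,u)=\operatorname{arg\,max}_yf(x,y,u)$. Suppose that $n$ is the first index with $x_n=x^*$. The set $O$ of those $u\in\mathcal S$ for which $\Gamma(x^*,u)$ contains no vertex is nonempty and relatively open.

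For each $j<n$, the relatively open set $\{u\in O:\Lambda(x^*,x_j,u)>0\}$ is dense in $O$. Otherwise there is a rational cube $Q$ of positive probability such that $Q\cap\mathcal S\subset O$ and $\Lambda=0$ on $Q\cap\mathcal S$. On that set, $\max_yS=\frac12(M(x^*,u)+M(x_j,u))$, so (9) holds for some $\tau>0$ by compactness. This contradicts Proposition A.2.

Intersecting these finitely many sets gives $u^\circ\in\mathcal S$ such that $\Gamma(x^*,u^\circ)$ is disjoint from every $\Gamma(x_j,u^\circ)$, $j<n$. The graphs of the maps $\Gamma(x_j,\cdot)$ are closed. From fixed countable families of smooth functions, we can therefore choose $\chi(x)$ and $\psi(y,u)\ge0$ such that:

- $\chi=1$ near $x_n$, and $\chi(x_j)=0$ for $j<n$;
- $\psi$ vanishes on the graph of $\Gamma(x_j,\cdot)$ for $j<n$;
- $\psi(\cdot,u^\circ)>0$ on $\Gamma(x_n,u^\circ)$ for some $u^\circ\in\mathcal S$.

Fix $n,\chi,\psi$. Let $E$ be the event that these three conditions hold, that $x_n$ is interior, and that $V$ has zero gradient at $x_n$. By Proposition A.4 and countability, it suffices to show that $\mathbb P(E)=0$.

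Consider the plane of objectives

$$f+(\alpha+\beta x^{(1)})\chi(x)\psi(y,u),\qquad(\alpha,\beta)\in\mathbb R^2,$$

where $x^{(1)}$ is the first coordinate of $x$. If one member lies in $E$, then all members generate the same $x_0,\dots,x_n$. Indeed, for $j<n$, the perturbation changes neither the section at $x_j$ nor the function $\bar f(\cdot,g_j)$.

Suppose that two distinct members in $E$ have the same value of $\alpha+\beta x_n^{(1)}$. Relabel them as $f$ and $f+\beta(x^{(1)}-x_n^{(1)})\chi\psi$ with $\beta>0$, and call their value functions $V$ and $V_\beta$.

By upper semicontinuity of $\Gamma$, we have $\mathbb E_{\mathbf u}\psi(g(\mathbf u),\mathbf u)\ge c>0$ whenever $g$ is optimal, under $f$, for a design near $x_n$. Hence, for small $t>0$,

$$V_\beta(x_n+te_1)\ge V(x_n+te_1)+c\beta t,\qquad V_\beta(x_n)=V(x_n).$$

The two gradients cannot both vanish, which is a contradiction.

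Thus $E$ meets each line of a parallel family at most once, and is null in the plane. By (T3), $\mathbb P(E)=0$. ∎

### A.6 Counting rounds

*Proof of Theorem 3.4.* **Lower bounds.** Fix $\nu'>\nu$ and $a\in(1,\gamma)$. Consider a $B$-round from $x$ to $x'$, and write $\Delta=\Delta(x)$, $\Delta'=\Delta(x')$ and $t=|x-x'|$.

Since $\Delta'\le B\Delta$, both designs are near $x^*$ when $\Delta$ is small. Theorem 3.1 gives

$$ct^{\nu'}\le L(x,g)+L(x',g)\le2(B-1)\Delta+(\Delta-\Delta'). \tag{14}$$

Integrate (12) along the segment between the designs, starting at the endpoint with the smaller gap and stopping when the larger gap is first reached. This gives

$$|\Delta-\Delta'|\le Ct\,\Delta^{1-1/a}. \tag{15}$$

If $B=1$ and $t>0$, these estimates imply $t^{\nu'-1}\le C\Delta^{1-1/a}$. For $\nu<1$, choose $\nu'<1$. The inequality is then impossible for small $\Delta$, so $x'=x$.

For $B=1$ and $\nu\ge1$, we obtain

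$$\Delta-\Delta'\le C\Delta^{(1-1/a)\nu'/(\nu'-1)}.$$

For $B>1$, estimate (14) gives $t\le C\Delta^{1/\nu'}$, and so

$$|\Delta-\Delta'|\le C\Delta^{1+1/\nu'-1/a}.$$

Define $\alpha_1=(2-\nu)/(2(\nu-1))$ for $\nu\ge1$, with $\alpha_1=\infty$ at $\nu=1$. Define $\alpha_B=1/\nu-1/\gamma$ for $B>1$. Letting $\nu'\downarrow\nu$ and $a\uparrow\gamma$ shows that

$$|\Delta-\Delta'|\le\Delta^{1+\alpha}\qquad\text{for each }0<\alpha<\alpha_B\text{ and all small }\Delta. \tag{16}$$

A sequence that starts with gap $\Delta_0$ therefore needs at least $c\Delta_0^{-\alpha}$ rounds to leave $(\Delta_0/2,2\Delta_0)$. This proves all the lower bounds.

**Upper bound for $B=1$.** Take $1<a<\nu$ if $\nu<2$. For later use, take $a=2$ if $\nu>2$. Let $g$ be optimal for $x$. A step of length $t$ along $\nabla_x\bar f(x,g)$ increases $\bar f(\cdot,g)$ by at least $ct\Delta^{1/2}-Ct^a$, by Lemma A.5(b). Optimizing over $t$ shows that, for small $\Delta$, an exact round satisfies

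$$\Delta'\le\Delta-c\Delta^{a/(2(a-1))}. \tag{17}$$

For $1<\nu<2$, the exponent tends to $1+\alpha_1$ as $a\uparrow\nu$. This gives the matching bound.

**Upper bound for $B>1$ and $\gamma=2$.** Take $a<a'<\nu$, both close to $\nu$. At distance $r$ from $x^*$, choose an optimal policy and move towards $x^*$ by $t=r^{2/a}$.

The decrease in $\bar f$ is at most $Ct^{a'}$ if $\nu\le1$. If $\nu>1$, it is at most $Ct^{a'}+Crt$, by Lemma A.5(b). In both cases it is $o(r^2)$, and hence at most $(B-1)\Delta(x)$ by Lemma A.5(a). So the move is a $B$-round.

These moves halve the distance in $O(r^{1-2/a})$ rounds. Proposition A.4 gives $\Delta(x)\le r^{2-o(1)}$, so it suffices to reach distance $\Delta_0^{1/2+o(1)}$. The total is at most $\Delta_0^{-(1/a-1/2)-o(1)}$ rounds. Let $a\uparrow\nu$. ∎

*Proof of Theorem 3.2.* Every exact round is a $1$-round. For $\nu<2$, Lemma A.6 gives $r_k>0$ for all $k$.

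If $\nu<1$, we have just shown that every design with a sufficiently small gap is a fixed point. This proves part 1.

Let $1\le\nu<2$. The lower bound is trivial unless $r_k\to0$. In that case, (16) gives $r_{k+1}^{-\alpha}\le r_k^{-\alpha}+C$ for each $0<\alpha<\alpha_1$ and all large $k$. Hence $r_k\ge ck^{-1/\alpha}$.

For $1<\nu<2$, estimate (17) similarly gives $r_k\le Ck^{-1/\alpha}$ for each $\alpha>\alpha_1$. For $\nu>2$, it reads $r_{k+1}\le(1-c)r_k$. In both cases, (17) also forces convergence from every design with a sufficiently small gap. ∎

### A.7 Short environmental length scales

*Proof of Theorem 3.5.* After the rescaling in (1), $\mathbb U$ has sides $O(1/\ell)$ and $\mathbf u$ has density at most $C/N$. In this proof, norms of sections are taken over $\mathbb X\times\mathbb Y$. Constants are deterministic and do not depend on $\ell$.

*The initial gap.* Choose a smooth function $h$ that equals $x^{(1)}$ on the domain and is supported in a unit neighborhood of it, with derivatives bounded independently of $\ell$. Its reproducing kernel norm satisfies $\|h\|_{\mathcal H}\le C\sqrt N$. Write $f=f'+\zeta h/\|h\|_{\mathcal H}$, where $\zeta$ is standard normal and independent of $f'$.

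Choose $x'$ whose first coordinate differs from that of $x_0$ by at least $c$. Then $V(x')-V(x_0)$ has mean zero. Given $f'$, it is Gaussian with standard deviation at least $c/\sqrt N$. Therefore

$$\mathbb E\Delta(x_0)\ge\tfrac12\mathbb E|V(x')-V(x_0)|\ge c/\sqrt N. \tag{18}$$

*The mean cost of sharing a policy.* Let $t=|x-x'|$. At distance $r$ in $y$, a section of $f$ has increment variance at most $Cr^2$, because $\nu>1$. Averaging the sections at $x$ and $x'$ lowers this variance by

$$\int(1-e^{-sr^2})(1-e^{-st^2})\,m(ds)\ge cr^2t^2.$$

By (T1), the expected maximum of the average is at most $\sqrt{1-ct^2}\,\mathbb EM$. Since $\mathbb EM>0$, we obtain $\mathbb E\Lambda(x,x',u)\ge ct^2$.

*Concentration.* Let $Z(u)$ be either $\Lambda(x,x',u)$ or $M(x',u)-M(x,u)$. Split $f=f^\flat+f^\sharp$ at $s_0=(\log N)^{-2}$, with $f^\flat$ carrying $s\le s_0$. The factor $e^{-\nu/(2s)}$ in (1) gives $\mathbb E\|f^\flat(\cdot,\cdot,u)\|\le e^{-c\log^2N}$. Outside an event of probability $N^{-2}$, removing $f^\flat$ therefore changes $\mathbb E_{\mathbf u}Z$ and its expectation by at most $N^{-2}$, for all $x,x'$.

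When computed from $f^\sharp$, the variable $Z(u)$ satisfies $|Z(u)|\le2t\|\nabla_xf^\sharp(\cdot,\cdot,u)\|$. This norm has Gaussian tails, uniformly in $\ell$. So Lemma A.1(a) applies with $v=Ct^2$ and $w=C(\log N)^{d_u}/N$.

Use it with deviation parameter $\log N$ on an $N^{-5}$-net of pairs. The map $(x,x')\mapsto\mathbb E_{\mathbf u}Z$ has Lipschitz constant at most $C\,\mathbb E_{\mathbf u}\|\nabla_xf(\cdot,\cdot,\mathbf u)\|$. By Markov's inequality, this exceeds $N^3$ with probability $O(N^{-3})$.

Hence, outside an event of probability $O(N^{-2})$, all pairs satisfy

$$\mathbb E_{\mathbf u}\Lambda(x,x',\mathbf u)\ge ct^2-\varepsilon t-CN^{-2},\qquad V(x')-V(x)\le\varepsilon t+CN^{-2},$$

where $\varepsilon=CN^{-1/2}(\log N)^{1+d_u/2}$.

*The gain per round.* In a $1$-round, (8) gives $\mathbb E_{\mathbf u}\Lambda\le V(x')-V(x)$. The last two bounds then force $t\le C\varepsilon$, and so $V(x')-V(x)\le C\varepsilon^2$.

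On the exceptional event, the total gain over all rounds is at most $2\mathbb E_{\mathbf u}\|f(\cdot,\cdot,\mathbf u)\|$, which has bounded second moment. That event therefore contributes $O(1/N)$ to the expected gain. For $k\ge1$, we conclude that

$$\mathbb E\Delta(x_0)-\mathbb E\Delta(x_k)\le\frac{Ck(\log N)^{d_u+2}}N.$$

Dividing by $\mathbb E\Delta(x_0)$ and using (18) completes the proof. ∎
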